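# Distributed saddle point problems: The optimal gradient complexity for every coupling matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many gradients the nodes of a strongly connected network must compute to solve $\min_{\mathbf x}\max_{\mathbf y}\{G(\mathbf x)+\langle\mathbf y,\overline P\mathbf x\rangle-H(\mathbf y)\}$, when the smooth convex functions $G,H$ and the matrix $\overline P$ are averages of private data. The best known rates are governed by the worst singular direction of $\overline P$. We show that the right quantity is a *spectral index*: the smallest positive integer $N$ such that at most $N$ singular directions have condition number above $N^2$. We propose **COG-GDA**, which merges accelerated descent ascent with a center-of-gravity method. For each of $G$ and $H$, it uses $\mathcal O(N\log\frac1\epsilon)$ gradients per node for small $\epsilon$, where $N$ is the index of that function. The counts are independent of the network, and neither function needs to be strongly convex. We also prove that both counts are optimal among deterministic methods for every fixed $\overline P$, whenever the corresponding index exceeds an absolute constant. For a $p\times p$ difference matrix, the factor multiplying $\log\frac1\epsilon$ falls from order $p$ to order $\sqrt p$. The results concern gradient evaluations and communication; local arithmetic is not counted.

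## I. Introduction

Regularized regression, policy evaluation, and many inverse problems can be written as a game between two variables that interact through a matrix. When the data are spread over a network, each of $n$ nodes holds one part of the cost, and the nodes must jointly solve

$$
\mathbf P:\quad\min_{\mathbf x\in\mathbb R^{p_x}}\max_{\mathbf y\in\mathbb R^{p_y}}\ \frac1n\sum_{i=1}^n\big\{g_i(\mathbf x)+\langle\mathbf y,P_i\mathbf x\rangle-h_i(\mathbf y)\big\}.
$$

We write $G$, $H$, and $\overline P$ for the averages of the $g_i$, $h_i$, and $P_i$.

Qureshi and Khan [1] studied this problem when each $g_i$ is $L_1$-smooth, each $h_i$ is $L_2$-smooth, $G$ is convex, $H$ is $\mu$-strongly convex, and $\overline P$ has full column rank. Their method GT-GDA tracks gradients and exchanges the matrices $P_i$. Their main theorem bounds the number of gradients per node by

$$
\mathcal O\left(\max\left\{\frac{\gamma^6\kappa^3}{(1-\lambda)^4},\ \frac{\sigma_m^2\sigma_M^2\kappa}{L^2\mu^2(1-\lambda)^4},\ \gamma^2\kappa^5\right\}\log\frac1\epsilon\right).\tag{1}
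$$

Here $\sigma_m,\sigma_M$ are the extreme singular values of $\overline P$, $\gamma=\sigma_M/\sigma_m$, $L=\max\{L_1,L_2\}$, $\kappa=L/\mu$, and $1-\lambda$ is the spectral gap of the network. The bound (1) suppresses a further factor $c>2L^2/\sigma_m^2+2\gamma^2\kappa+1$, which is visible in [1, Lemma 2].

A network that can exchange the $P_i$ can learn the whole spectrum of $\overline P$. We therefore ask for the smallest number of gradients that suffices *for the given matrix*. To state the answer, let $G$ and $H$ have smoothness constants $L_1,L_2$ and strong convexity constants $\mu_1,\mu_2\ge0$, and set

$$
M_1:=\mu_1I+\frac{\overline P^\top\overline P}{L_2},\qquad M_2:=\mu_2I+\frac{\overline P\,\overline P^\top}{L_1}.\tag{2}
$$

For $b=1,2$, let $\kappa_{b,1}\ge\kappa_{b,2}\ge\cdots$ be the eigenvalues of $L_bM_b^{-1}$. These are the condition numbers of the individual singular directions. The **spectral index** of block $b$ is

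$$
N_b^\star:=\min\big\{N\in\{1,2,\dots\}:\ \#\{j:\kappa_{b,j}>N^2\}\le N\big\}.\tag{3}
$$

We show that the optimal numbers of gradients of $G$ and $H$ have order $N_1^\star\log\frac1\epsilon$ and $N_2^\star\log\frac1\epsilon$, and that one algorithm attains both.

### A. Related work

In the centralized setting, Du and Hu [2] showed that a full-rank coupling gives linear convergence without strong convexity of $G$. Accelerated rates followed in [3]. The strongest general bounds we know are those of Kovalev and Borodich [4]. Apart from a logarithmic factor, their method evaluates $\nabla G$ and $\nabla H$ on the order of $\sqrt{\kappa_{1,1}}$ and $\sqrt{\kappa_{2,1}}$ times, and it also uses an optimal number of matrix-vector products. Their matching lower bounds choose a worst matrix with prescribed extreme singular values, so they do not settle the complexity for a given matrix. The single-loop methods of Li and Grigas [5] likewise have rates expressed through the extreme singular values.

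Distributed saddle point methods have been developed under similarity assumptions [6] and with optimistic gradient tracking [7]. On a fixed graph, one can also run a centralized method by aggregating along spanning trees [8]. In this way the gradient counts of [4] carry over to Problem $\mathbf P$, and we take them as the benchmark.

In low dimension, cutting-plane methods replace the square root of the condition number by the dimension [9]; see [10] for recent work on minimization across all dimensions. For saddle point problems in which one variable has small dimension, Gladin et al. [11] nest a cutting-plane method and an accelerated method. The count for the large block is then the *product* of that dimension and the square root of a condition number, up to logarithms. Min-min problems are treated similarly in [12]. Fomin and Gasnikov [13] show that accurate inner solves are unnecessary when one block is low-dimensional. These works allow more general couplings than ours. In our setting both variables may have high dimension, and the two costs *add*. For linear systems, such an additive bound is familiar from deflated conjugate gradients [14].

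Our construction borrows several ideas. We use Nesterov's acceleration [15] in the rescaled-function form of [4], and the quadratics (9) are modeled on the augmentation terms of [4]. Evaluating two gradients per step comes from the extragradient method [16]. Running the two blocks at different frequencies is a form of gradient sliding [17]. Exponential weights on log-concave densities underlie the entropic barrier [18]. The lower bound combines the nested cubes of [9] with the smoothing approach of [19].

### B. Main contributions

**A rate for every matrix.** COG-GDA uses $\mathcal O(N_b^\star\log(\overline\kappa/\epsilon))$ gradients of block $b$ per node, where $\overline\kappa:=\max\{1,\kappa_{1,1},\kappa_{2,1}\}$ (Theorem 1). The index $N_b^\star$ never exceeds $\lceil\sqrt{\kappa_{b,1}}\rceil$ or the dimension of the block, and it can be polynomially smaller than both.

**Matching lower bounds.** For every fixed $\overline P$ with $N_b^\star\ge22$, every deterministic method needs $\Omega(N_b^\star\log\frac1\epsilon)$ gradients of block $b$ for small $\epsilon$ (Theorem 2). This holds even if communication and the other gradient are free.

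**Weaker assumptions.** Only the averages $G$ and $H$ must be smooth. Both may lack strong convexity, and the directed graph need not be balanced.

### C. Notation and paper organization

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\|\mathbf w\|_C:=(\mathbf w^\top C\mathbf w)^{1/2}$, and $[t]_+:=\max\{t,0\}$. Logarithms are natural. We write

$$
\mathbf z=(\mathbf z_1,\mathbf z_2)=(\mathbf x,\mathbf y),\qquad (F_1,F_2)=(G,H),\qquad M=\operatorname{diag}(M_1,M_2).
$$

The map $B\mathbf z:=(\overline P^\top\mathbf y,-\overline P\mathbf x)$ is skew-symmetric. Saddle points are the zeros of

$$
\mathcal F(\mathbf z):=(\nabla G(\mathbf x),\nabla H(\mathbf y))+B\mathbf z.
$$

The diameter of the directed communication graph is $D$.

Section II gives examples and the algorithm. Section III states the results, Section IV proves them, and Section V concludes. Three auxiliary lemmas are proved in the Appendix.

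## II. Motivation and Algorithm Description

### A. Some useful examples

Take $\mu_1=0$, and let $\overline P$ have full column rank with singular values $\sigma_1\le\dots\le\sigma_{p_x}$. Then $\sqrt{\kappa_{1,j}}=\sqrt{L_1L_2}/\sigma_j$.

**Nearly collinear features.** Suppose a regression matrix has $k$ very small singular values and all others are at least $\sigma$. Then $N_1^\star\le\max\{k,\lceil\sqrt{L_1L_2}/\sigma\rceil\}$. The smallest singular value affects our bound only through a logarithm, whereas the bound of [4] is proportional to its inverse.

**Difference operators.** Let $L_1=L_2=1$, and let $\overline P$ be the $p\times p$ matrix with $1$ on the diagonal and $-1$ just below it. Then $\sigma_j=2\sin\frac{(2j-1)\pi}{4p+2}=\Theta(j/p)$. The dimension and $\sqrt{\kappa_{1,1}}$ both have order $p$. Nesting a cutting-plane method on the worst $k$ directions with an accelerated method on the rest again gives order $k\cdot p/k=p$. In contrast, $N_1^\star=\Theta(\sqrt p)$ and $N_2^\star=\mathcal O(\sqrt p)$.

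**Power laws.** More generally, if $L_1=L_2=1$ and $\sigma_j=\Theta((j/p)^a)$ for a fixed $a>0$, then $N_1^\star=\Theta(p^{a/(1+a)})$. This is polynomially smaller than $\min\{p,p^a\}$.

### B. Algorithm development and description

The method keeps a convex model for each block. It integrates the model over the badly conditioned directions, as a center-of-gravity method does, and minimizes it over the other directions, as an accelerated method does. Each update compares two gradients. If they are close, a full accelerated step is accepted. Otherwise the step is shortened, and their difference supplies a cut through the center of gravity.

**Network averages.** Fix a root, a shortest-path tree directed towards it, and one directed away from it. Summing along the first tree and broadcasting along the second gives every node an exact average in at most $2D$ rounds. The nodes do this once for the $P_i$. They then run identical deterministic recursions from a common point $\mathbf z^0$. Each evaluation of $\nabla F_b$ costs one local gradient per node and one network average.

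**Parameters.** Replacing $(G,H,\overline P)$ by $(H,G,-\overline P^\top)$ exchanges the blocks, so we assume $N_1^\star\le N_2^\star$. Set

$$
N_1:=N_1^\star,\qquad J:=\lceil N_2^\star/N_1\rceil,\qquad N_2:=JN_1\le2N_2^\star.
$$

In an orthonormal eigenbasis of $M_b$, write a vector of block $b$ as $\mathbf w=(\mathbf u,\mathbf v)$. The part $\mathbf u\in\mathbb R^{k_b}$ contains the directions with $\kappa_{b,j}>N_b^2$. By (3), $k_b\le N_b$. Let

$$
\|\mathbf z\|_\circ^2:=\sum_b\frac{\|\mathbf z_b\|^2}{L_b},\qquad\Delta:=4\overline\kappa\|\mathcal F(\mathbf z^0)\|_\circ^2,\qquad\rho:=2^{-12}.
$$

If $\Delta=0$, the method returns $\mathbf z^0$. Otherwise, epoch $s=0,1,\dots$ uses

$$
A_s:=\frac{2^s}{\Delta},\qquad\alpha_b:=\frac{\rho A_s}{4N_b},\qquad\tau_b^2:=\frac{2N_b}{L_bA_s}.\tag{4}
$$

**Records.** Each block keeps a record $\mathcal R=(A,\mathbf m,V)$. Here $A>0$ is a weight and $\mathbf m/A$ is the current averaged iterate. The *model* is $V=Q+\sum_j[e_j]_+$, where $Q$ is a convex quadratic and the $e_j$ are finitely many affine functions. Records are added and multiplied by nonnegative scalars componentwise; the lists of affine functions are concatenated and scaled accordingly.

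**Opening a block.** Let $\mathbf u$ be distributed with density proportional to $\exp(-\min_{\mathbf v}V(\mathbf u,\mathbf v))$, and let $\mathbf v(\mathbf u)$ attain the minimum. The operation $\mathrm{Open}_b$ computes

$$
\mathbf c:=\mathbb E(\mathbf u,\mathbf v(\mathbf u)),\qquad C:=\operatorname{diag}(\operatorname{Cov}\mathbf u,\ \tau_b^2I),\qquad\mathbf g:=\nabla F_b\Big(\frac{\mathbf m+\alpha_b\mathbf c}{A+\alpha_b}\Big).\tag{5}
$$

If $k_b=0$, then $\mathbf c$ is the minimizer of $V$ and $C=\tau_b^2I$. While the block is open, we write $\ell_{\mathbf r}(\mathbf w):=\langle\mathbf r,\mathbf w-\mathbf c\rangle$.

**Closing a block.** The operation $\mathrm{Close}_b(a,\mathbf m',\mathbf r)$ sets $\widehat{\mathbf z}:=\mathbf m'/a$ and computes

$$
\mathbf g':=\nabla F_b\Big(\frac{\mathbf m+\alpha_b\widehat{\mathbf z}}{A+\alpha_b}\Big),\qquad\mathbf d:=N_ba(\mathbf g'-\mathbf g),\qquad t:=\frac1{\max\{1,32\|\mathbf d\|_C\}}.\tag{6}
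$$

It then performs the update

$$
\mathcal R\leftarrow\mathcal R+t\,(a,\mathbf m',E),\qquad E:=\ell_{\mathbf r}+17\|\mathbf r\|_C^2+[\ell_{\mathbf d}]_+-\ell_{\mathbf d}(\widehat{\mathbf z}),\tag{7}
$$

and returns $t$.

**Moves.** Suppose both blocks are open, with data $(\mathbf c_b,C_b,\mathbf g_b)$, and block 1 has accumulated a vector $\mathbf r$ with $\|\mathbf r\|_{C_1}<\rho$. For a stepsize $\beta\ge0$, consider the implicit descent ascent step

$$
\begin{aligned}
\mathbf r_1&=\mathbf r+\beta N_1(\mathbf g_1+(B\mathbf z)_1),\\
\mathbf r_2&=\beta N_2(\mathbf g_2+(B\mathbf z)_2),\\
\mathbf z_b&=\mathbf c_b-34\,C_b\mathbf r_b,\qquad b=1,2.
\end{aligned}\tag{8}
$$

This is a linear system in $\mathbf z$ with matrix $I+\beta\Gamma B$, where $\Gamma:=34\operatorname{diag}(N_1C_1,N_2C_2)\succ0$. The matrix is invertible because $\Gamma^{-1}+\beta B$ has positive definite symmetric part. The solution is thus unique and continuous in $\beta$.

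A *move* uses the smallest $\beta\in(0,\alpha_2]$ for which $\max_b\|\mathbf r_b\|_{C_b}=\rho$. If there is no such value, it uses $\beta=\alpha_2$.

**Epochs.** Each epoch begins by forming, at the averaged iterate $\overline{\mathbf z}=(\overline{\mathbf x},\overline{\mathbf y})$, the quadratics

$$
\begin{aligned}
q_1(\mathbf x)&:=\tfrac1{4L_2}\|\overline P\mathbf x-\nabla H(\overline{\mathbf y})\|^2+\tfrac{\mu_1}4\|\mathbf x-\overline{\mathbf x}\|^2,\\
q_2(\mathbf y)&:=\tfrac1{4L_1}\|\overline P^\top\mathbf y+\nabla G(\overline{\mathbf x})\|^2+\tfrac{\mu_2}4\|\mathbf y-\overline{\mathbf y}\|^2.
\end{aligned}\tag{9}
$$

They are nonnegative, and $\nabla^2q_b=M_b/2$.

---

**Algorithm 1: COG-GDA at each node**

Obtain $\overline P$ and $\Delta$. Set $\mathcal R_b\leftarrow(2A_0,2A_0\mathbf z_b^0,0)$ for $b=1,2$. For $s=0,1,2,\dots$:

1. Set $\overline{\mathbf z}_b\leftarrow\mathbf m_b/A$, form (9), and output $\widetilde{\mathbf z}^s:=(\arg\min q_1,\arg\min q_2)$.
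2. Set $\mathcal R_b\leftarrow(A_s,\ A_s\overline{\mathbf z}_b,\ V_b+N_bA_sq_b)$ for $b=1,2$.
3. While $A<4A_s$, perform the following *iteration*:
   - (a) Call $\mathrm{Open}_1$. Save $\mathcal R_2^{\rm old}\leftarrow\mathcal R_2$. Set $(a,\mathbf m',\mathbf r)\leftarrow(0,\mathbf0,\mathbf0)$.
   - (b) Repeat the following *pass* $J$ times, stopping early if $\|\mathbf r\|_{C_1}=\rho$:
     - Call $\mathrm{Open}_2$ and compute a move $(\beta,\mathbf z,\mathbf r_1,\mathbf r_2)$.
     - Set $t_2\leftarrow\mathrm{Close}_2(\beta,\beta\mathbf z_2,\mathbf r_2)$.
     - Add $t_2(\beta,\ \beta\mathbf z_1,\ \mathbf r_1-\mathbf r)$ to $(a,\mathbf m',\mathbf r)$.
   - (c) Set $t_1\leftarrow\mathrm{Close}_1(a,\mathbf m',\mathbf r)$.
   - (d) Set $\mathcal R_2\leftarrow(1-t_1)\mathcal R_2^{\rm old}+t_1\mathcal R_2$.

---

An iteration increases both weights by $t_1a$. Hence the two records have a common weight $A$ between iterations, as Steps 1 and 3 require.

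## III. Main results

**Definition 1 (Accuracy).** A point $\mathbf z$ is *$\epsilon$-optimal* if $\|\mathbf z-\mathbf z^*\|_M\le\epsilon\|\mathbf z^0-\mathbf z^*\|_M$, where $\mathbf z^*$ is the saddle point.

Using the Euclidean norm instead only adds the condition number of $M$ inside the logarithms below.

**Definition 2 (First-order method).** A *deterministic first-order method* may use the graph, the matrices $P_i$, and the constants $L_b,\mu_b$. It may perform arbitrary computation and communication. It learns about $g_i$ and $h_i$ only through evaluations at node $i$, each of which returns a function value and a gradient.

**Assumption 1 (Smoothness and convexity).** The local functions are differentiable. Each average $F_b$ is $L_b$-smooth and $\mu_b$-strongly convex, where $L_b>0$ and $0\le\mu_b\le L_b$.

**Assumption 2 (Coupling).** The matrices $M_1$ and $M_2$ in (2) are positive definite.

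**Assumption 3 (Network).** The directed graph is fixed, strongly connected, and known to the nodes.

The setting of [1, Theorem 1] satisfies Assumptions 1 and 2 with $\mu_1=0$ and $\mu_2=\mu$. If the nodes initially know only their neighbors, they can learn the graph by flooding it once. The saddle point exists and is unique by Lemma 1 below.

### A. Convergence results for COG-GDA

**Theorem 1.** *Under Assumptions 1–3, every epoch of COG-GDA terminates. For each $S\ge1$,*

$$
\|\widetilde{\mathbf z}^S-\mathbf z^*\|_M^2\le2^{5-S}\,\overline\kappa^2\,(2+5S+\log\overline\kappa)\,\|\mathbf z^0-\mathbf z^*\|_M^2,
$$

*and computing $\widetilde{\mathbf z}^S$ takes at most $2^{28}N_b^\star(2+5S+\log\overline\kappa)$ evaluations of $\nabla F_b$. Consequently, for $\epsilon\in(0,\frac12]$, every node obtains an $\epsilon$-optimal solution after*

$$
\mathcal O\Big(N_1^\star\log\frac{\overline\kappa}\epsilon\Big)\ \text{evaluations of }\nabla g_i\qquad\text{and}\qquad\mathcal O\Big(N_2^\star\log\frac{\overline\kappa}\epsilon\Big)\ \text{evaluations of }\nabla h_i.
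$$

*The hidden constants are absolute.*

**Corollary 1.** *In the setting of [1, Theorem 1], let $\sigma_1\le\dots\le\sigma_{p_x}$ be the singular values of $\overline P$, and put $\sigma_{p_x+1}:=\infty$. The number of gradients per node is*

$$
\mathcal O\left(\Big(\sqrt{\frac{L_2}\mu}+\min_{0\le k\le p_x}\Big\{k+\frac{\sqrt{L_1L_2}}{\sigma_{k+1}}\Big\}\Big)\log\frac{\overline\kappa}\epsilon\right).
$$

Indeed, (3) gives $N_2^\star\le\lceil\sqrt{L_2/\mu}\rceil$ and $N_1^\star\le\max\{k,\lceil\sqrt{L_1L_2}/\sigma_{k+1}\rceil\}$ for every $k$.

**Remark 1 (Comparison).** Unlike (1), the bound does not grow with $\sigma_M$ or $(1-\lambda)^{-1}$. For $\epsilon\le1/\overline\kappa$, each of the two counts in Theorem 1 is at most of the order of its counterpart in [4]. In the examples of Section II-A, the improvement is unbounded.

**Remark 2 (Communication).** The method uses $\mathcal O(D(N_1^\star+N_2^\star)\log(\overline\kappa/\epsilon))$ rounds. Matrices are exchanged only once, so each link carries

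$$
\mathcal O\big(p_xp_y+(N_1^\star p_x+N_2^\star p_y)\log(\overline\kappa/\epsilon)\big)
$$

scalars in total. If the graph supports a doubly stochastic matrix $W$ with $\lambda:=\|W-\frac1n\mathbf1\mathbf1^\top\|<1$, then every entry of $W^t$ is at least $\frac1n-\lambda^t$. Hence $D\le1+\frac{\log n}{1-\lambda}$. We do not claim that the communication cost is optimal.

**Remark 3 (Local computation).** As in the center-of-gravity method, we treat computations with stored data as exact and free. This includes the moments in (5), which are integrals in dimension at most $N_b$. An iteration therefore needs much more arithmetic than one of GT-GDA, and we do not improve the matrix-vector bounds of [4]. The numerical constants have not been optimized.

### B. Optimality of COG-GDA

**Theorem 2.** *Fix any graph, any constants $L_1,L_2,\mu_1,\mu_2$ as in Assumption 1, and any matrices $P_i$ satisfying Assumption 2. Let $b\in\{1,2\}$ have $N_b^\star\ge22$, and let $0<\epsilon\le1/(2500\,\overline\kappa)$. Suppose a deterministic first-order method returns an $\epsilon$-optimal solution, with $\mathbf z^0=\mathbf0$, for all local functions satisfying Assumption 1. Then on some instance, some node makes at least*

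$$
\frac{N_b^\star}{330}\log\frac1\epsilon
$$

*evaluations of $g_i$ if $b=1$, or of $h_i$ if $b=2$.*

In this range, $\log(\overline\kappa/\epsilon)\le2\log(1/\epsilon)$. Theorems 1 and 2 thus match up to an absolute constant.

**Remark 4 (Scope of the lower bound).** The proof places the hard function at one node, which Assumption 1 permits. Under the stronger local smoothness assumption of [1], one can instead give that function to every node. The same bound then holds for the number of distinct points evaluated by the network. It is still a bound per node for methods whose nodes evaluate at common points. Randomized methods are not covered.

## IV. Convergence analysis

The analysis tracks three quantities.

(i) The *optimality gap* is $\phi(\mathbf z):=\phi_1(\mathbf z_1)+\phi_2(\mathbf z_2)$, where

$$
\phi_b(\mathbf w):=F_b(\mathbf w)-F_b(\mathbf z_b^*)-\langle\nabla F_b(\mathbf z_b^*),\mathbf w-\mathbf z_b^*\rangle\ge0.
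$$

(ii) The *value* of a record is

$$
\mathcal I_b(\mathcal R):=A\,\phi_b(\mathbf m/A)+V(\mathbf z_b^*)/N_b.
$$

It is convex in $\mathcal R$, because the perspective of a convex function is convex.

(iii) The *potential* of a model $V=Q+\sum_j[e_j]_+$ is $\Psi_b(V):=(\psi(V)+\tau_bK(V))/N_b$, where

$$
\psi(V):=\log\int\exp\big(-\min_{\mathbf v}V(\mathbf u,\mathbf v)\big)\,d\mathbf u,\qquad K(V):=\sum_j\|\nabla e_j\|.
$$

If $k_b=0$, this means $\psi(V)=-\min V$. The functional $\psi$ is finite on every sum of a strongly convex quadratic and a Lipschitz function. It is nonincreasing in $V$, and it is convex by Hölder's inequality. Since $K$ is linear under nonnegative combinations, $\Psi_b$ is convex.

We will show that the total value never increases, and that each iteration either lowers the potential or raises the weight. Bounded value keeps the potential from falling too far, so the weight must grow.

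### A. Convergence of COG-GDA

**Lemma 1.** *There is a unique saddle point $\mathbf z^*$, and $\phi(\mathbf z^0)\le\Delta\le16\overline\kappa^2\|\mathbf z^0-\mathbf z^*\|_M^2$.*

The proof is in Appendix A.

Only Step 2 changes the Hessian of the quadratic part of a model. During epoch $s$, this Hessian equals $(1-2^{-s-1})N_bA_sM_b$. It is block diagonal in $(\mathbf u,\mathbf v)$. By (4) and the choice of the splitting,

$$
\nabla_{\mathbf{vv}}^2Q\succeq\tau_b^{-2}I,\qquad0\prec\nabla_{\mathbf{uu}}^2Q\preceq2\tau_b^{-2}I.\tag{10}
$$

The next lemma describes how the two kinds of terms in (7) affect $\psi$.

**Lemma 2.** *Let $V$ be a model of epoch $s$, with $\mathbf c$ and $C$ as in (5). Then*

$$
\begin{aligned}
\psi(V+\ell_{\mathbf r})-\psi(V)&\le8\|\mathbf r\|_C^2&&\text{if }\|\mathbf r\|_C\le\tfrac18,\\
\psi(V+[\ell_{\mathbf d}]_+)-\psi(V)&\le-\tfrac1{16}\|\mathbf d\|_C+2\tau_b\|\mathbf d\|&&\text{if }\|\mathbf d\|_C\le\tfrac1{16}.
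\end{aligned}
$$

The proof is in Appendix B. We next record the properties of the moves.

**Lemma 3.** *The arguments of every call of $\mathrm{Close}_b$ have the form*

$$
(a,\mathbf m',\mathbf r)=\sum_l\beta_l\,\big(1,\ \mathbf z_b^l,\ N_b(\mathbf g+(B\mathbf z^l)_b)\big).
$$

*For $b=2$, the sum consists of the current move, with weight $\beta$. For $b=1$, it runs over the moves of the iteration, each with weight $t_2\beta$. Moreover,*

$$
0<a\le\alpha_b,\qquad\|\mathbf r\|_C\le\rho,\qquad\|\widehat{\mathbf z}-\mathbf c\|_{C^{-1}}\le34\rho,\tag{11}
$$

$$
N_b\sum_l\beta_l\langle\mathbf g+(B\mathbf z^l)_b,\ \mathbf z_b^l-\mathbf c\rangle\le-17\|\mathbf r\|_C^2.\tag{12}
$$

*Proof.* The representation follows from (8) and Step 3(b). The bound on $a$ uses $J\alpha_2=\alpha_1$. Each move has $\|\mathbf r_b\|_{C_b}\le\rho$, and each pass replaces $\mathbf r$ by a convex combination of $\mathbf r$ and $\mathbf r_1$. This gives the second bound in (11). The third follows by averaging $\mathbf z_b^l-\mathbf c=-34C\mathbf r_b^l$.

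For $b=2$, the left side of (12) equals $-34\|\mathbf r\|_C^2$. For $b=1$, consider a pass that starts from $\mathbf r$, and put $\mathbf e:=\mathbf r_1-\mathbf r$. Since $t_2\le1$, its contribution is

$$
-34t_2\langle\mathbf e,C(\mathbf r+\mathbf e)\rangle\le-17\big(\|\mathbf r+t_2\mathbf e\|_C^2-\|\mathbf r\|_C^2\big).
$$

These bounds telescope to (12). ∎

In particular, $A_s\le A\le5A_s$ before and after each iteration of epoch $s$. Both weights also remain at least $A_s$ within an iteration.

**Lemma 4.** *Before and after every iteration, $\mathcal I_1(\mathcal R_1)+\mathcal I_2(\mathcal R_2)\le2$. Moreover, the output of Step 1 satisfies $\|\widetilde{\mathbf z}^s-\mathbf z^*\|_M^2\le4\phi(\overline{\mathbf z})$.*

*Proof.* Initially the total value is $2A_0\phi(\mathbf z^0)\le2$, by Lemma 1.

*Steps 1 and 2.* Smoothness and strong convexity give [15]

$$
\|\nabla F_b(\mathbf w)-\nabla F_b(\mathbf z_b^*)\|^2\le2L_b\phi_b(\mathbf w),\qquad\mu_b\|\mathbf w-\mathbf z_b^*\|^2\le2\phi_b(\mathbf w).
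$$

Since $\nabla F_b(\mathbf z_b^*)=-(B\mathbf z^*)_b$, it follows that $q_1(\mathbf x^*)+q_2(\mathbf y^*)\le\phi(\overline{\mathbf z})$. The output bound follows because $q_b\ge0$ has Hessian $M_b/2$. Just before Step 2 we have $A\ge2A_s$. That step therefore changes the total value by at most $(2A_s-A)\phi(\overline{\mathbf z})\le0$.

*One call of $\mathrm{Close}_b$.* Let $(A,\mathbf m,V)$ be the record before the call, and define

$$
\widetilde\phi(\mathbf w):=\frac1{\alpha_b}\Big[(A+\alpha_b)\,\phi_b\Big(\frac{\mathbf m+\alpha_b\mathbf w}{A+\alpha_b}\Big)-A\,\phi_b\Big(\frac{\mathbf m}A\Big)\Big].
$$

This function is convex, and $\widetilde\phi(\mathbf z_b^*)\le\phi_b(\mathbf z_b^*)=0$. Its gradients at $\mathbf c$ and $\widehat{\mathbf z}$ are $\mathbf p:=\mathbf g+(B\mathbf z^*)_b$ and $\mathbf p':=\mathbf g'+(B\mathbf z^*)_b$. Applying convexity directly, and then through the point $\mathbf c$, gives

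$$
\widetilde\phi(\widehat{\mathbf z})\le\langle\mathbf p',\widehat{\mathbf z}-\mathbf z_b^*\rangle,\qquad\widetilde\phi(\widehat{\mathbf z})\le\langle\mathbf p',\widehat{\mathbf z}-\mathbf c\rangle+\langle\mathbf p,\mathbf c-\mathbf z_b^*\rangle.
$$

Take the smaller bound and use $\mathbf d=N_ba(\mathbf p'-\mathbf p)$ to obtain

$$
N_ba\,\widetilde\phi(\widehat{\mathbf z})\le N_ba\langle\mathbf p,\widehat{\mathbf z}-\mathbf z_b^*\rangle+\ell_{\mathbf d}(\widehat{\mathbf z})-[\ell_{\mathbf d}(\mathbf z_b^*)]_+.\tag{13}
$$

Also, by (12),

$$
\ell_{\mathbf r}(\mathbf z_b^*)+17\|\mathbf r\|_C^2\le N_b\sum_l\beta_l\langle\mathbf g+(B\mathbf z^l)_b,\ \mathbf z_b^*-\mathbf z_b^l\rangle.\tag{14}
$$

Because $ta\le\alpha_b$, convexity of the perspective shows that the update (7) increases $A\phi_b(\mathbf m/A)$ by at most $ta\,\widetilde\phi(\widehat{\mathbf z})$. Adding $tE(\mathbf z_b^*)/N_b$ and using (13) and (14), we find that $\mathcal I_b$ increases by at most

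$$
t\sum_l\beta_l\,\omega_b(\mathbf z^l),\qquad\omega_b(\mathbf z):=\langle(B(\mathbf z^*-\mathbf z))_b,\ \mathbf z_b-\mathbf z_b^*\rangle.
$$

*One iteration.* Let $\beta_l$ now denote the weights $t_2\beta$ of its moves. The passes increase $\mathcal I_2$ by at most $\sum_l\beta_l\omega_2(\mathbf z^l)$. By convexity, the net increase after Step 3(d) is at most $t_1$ times this bound. Step 3(c) increases $\mathcal I_1$ by at most $t_1\sum_l\beta_l\omega_1(\mathbf z^l)$. These two bounds sum to zero, because skew-symmetry of $B$ gives $\omega_1+\omega_2=0$. ∎

**Lemma 5.** *Every iteration of epoch $s$ decreases*

$$
\Phi:=\Psi_1(V_1)+\Psi_2(V_2)-A/A_s
$$

*by at least $\rho^2/(2N_1)$.*

*Proof.* We first consider one call of $\mathrm{Close}_b$. Up to an additive constant, $V+tE$ is the average of $V+\ell_{2t\mathbf r}$ and $V+[\ell_{2t\mathbf d}]_+$. Lemma 2 applies to both, by (6) and (11). In addition, $K$ increases by $t\|\mathbf d\|$. Thus the change $\delta$ in $N_b\Psi_b$ satisfies

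$$
\delta\le(16t^2-17t)\|\mathbf r\|_C^2+t\Big(-\tfrac1{16}\|\mathbf d\|_C+\ell_{\mathbf d}(\widehat{\mathbf z})+3\tau_b\|\mathbf d\|\Big).
$$

By (11), $\ell_{\mathbf d}(\widehat{\mathbf z})\le34\rho\|\mathbf d\|_C\le\frac1{100}\|\mathbf d\|_C$. The query points in (5) and (6) differ by $\frac{\alpha_b}{A+\alpha_b}(\widehat{\mathbf z}-\mathbf c)$. Cocoercivity of $\nabla F_b$ and (4) therefore give

$$
\tau_b^2\|\mathbf d\|^2\le\tau_b^2N_baL_b\frac{\alpha_b}{A+\alpha_b}\,\ell_{\mathbf d}(\widehat{\mathbf z})\le\frac{\tau_b^2N_bL_b\alpha_b^2}{100A_s}\|\mathbf d\|_C=\frac{\rho^2}{800}\|\mathbf d\|_C.
$$

By the arithmetic-geometric mean inequality, $3\tau_b\|\mathbf d\|\le\frac1{50}\|\mathbf d\|_C+\frac14\rho^2$. Since $\frac1{16}-\frac1{100}-\frac1{50}\ge\frac1{32}$, we obtain

$$
\delta\le\tfrac14\rho^2-t\|\mathbf r\|_C^2-\tfrac1{32}t\|\mathbf d\|_C.
$$

If $t<1$, the last term equals $-2^{-10}\le-\rho^2$. Consequently,

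$$
\delta\le\tfrac14\rho^2\ \text{ always},\qquad\delta\le-\tfrac34\rho^2\ \text{ if }t<1\text{ or }\|\mathbf r\|_C=\rho.\tag{15}
$$

Now let $\Phi_2:=\Psi_2(V_2)-A/A_s$, regarded as a convex function of $\mathcal R_2$. Each pass increases $\Phi_2$ by at most $\rho^2/(4N_2)$.

Call a pass *good* if $t_2<1$, or $\|\mathbf r_2\|_{C_2}=\rho$, or $\beta=\alpha_2$. A good pass decreases $\Phi_2$ by at least $3\rho^2/(4N_2)$. In the first two cases this is (15). In the remaining case $t_2=1$ and $\beta=\alpha_2$, so $A/A_s$ grows by $\rho/(4N_2)\ge\rho^2/N_2$. A pass that is not good has $t_2=1$ and $\|\mathbf r_1\|_{C_1}=\rho$. It therefore ends Step 3(b) with $\|\mathbf r\|_{C_1}=\rho$.

There are two cases for the iteration. Recall that $J/N_2=1/N_1$.

- Suppose $t_1<1$, or Step 3(b) ends with $\|\mathbf r\|_{C_1}=\rho$. By (15), $\Psi_1$ decreases by at least $3\rho^2/(4N_1)$. By convexity, the net increase of $\Phi_2$ after Step 3(d) is at most $t_1J\rho^2/(4N_2)\le\rho^2/(4N_1)$.
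- Otherwise, all $J$ passes were performed and were good, and Step 3(d) changes nothing. Then $\Phi_2$ decreases by at least $3\rho^2/(4N_1)$, while $\Psi_1$ increases by at most $\rho^2/(4N_1)$.

In both cases $\Phi$ decreases by at least $\rho^2/(2N_1)$. ∎

#### Proof of Theorem 1

Let $\Psi_b^0$ and $\Phi^0$ be the potentials just after Step 2 of epoch 0, and let $\tau_{b,0}$ be the value of $\tau_b$ in that epoch. At that time $K(V_b)=0$ and $V_b(\mathbf w)\ge\frac14N_bA_0\|\mathbf w-\widetilde{\mathbf z}_b^0\|_{M_b}^2$. Evaluating a Gaussian integral gives

$$
N_b\Psi_b^0\le\frac12\sum_{j\le k_b}\log\Big(2\pi\tau_{b,0}^2\frac{\kappa_{b,j}}{N_b^2}\Big)\le\frac{k_b}2\log(2\pi\tau_{b,0}^2\,\overline\kappa).\tag{16}
$$

Now consider the state just before or after an iteration of epoch $s$, and put $\overline{\mathbf z}_b=\mathbf m_b/A$. Let $\boldsymbol\xi\sim\mathcal N(\mathbf0,\tau_b^2I_{k_b})$. By (10) and the definition of $K$,

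$$
\mathbb E\,V_b\big(\mathbf z_b^*+(\boldsymbol\xi,\mathbf0)\big)\le V_b(\mathbf z_b^*)+k_b+\tau_bK(V_b).
$$

In the definition of $\psi$, replace the minimizing $\mathbf v$ by the $\mathbf v$-part of $\mathbf z_b^*$. Jensen's inequality with respect to the Gaussian density then gives

$$
\psi(V_b)\ge-\mathbb E\,V_b\big(\mathbf z_b^*+(\boldsymbol\xi,\mathbf0)\big)+\frac{k_b}2\log(2\pi e\tau_b^2).
$$

Combine these two inequalities with (16), $\tau_b^2=2^{-s}\tau_{b,0}^2$, and $k_b\le N_b$. The result is

$$
\Psi_b(V_b)-\Psi_b^0\ge-\frac{V_b(\mathbf z_b^*)}{N_b}-\frac{1+s+\log\overline\kappa}2.
$$

Summing over $b$, and using Lemma 4 and $A\le5A_s$, we get

$$
\Phi-\Phi^0\ge A\phi(\overline{\mathbf z})-7-s-\log\overline\kappa.\tag{17}
$$

At a change of epoch, $\Phi$ increases by at most $4$. Indeed, the models increase pointwise, $K$ is unchanged, $\tau_b$ decreases, and $A/A_s$ falls from at most $5$ to $1$. If $T$ iterations have been completed in total, Lemma 5 gives $\Phi-\Phi^0\le4s-T\rho^2/(2N_1)$. Together with (17), this yields

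$$
A\phi(\overline{\mathbf z})+\frac{\rho^2}{2N_1}T\le7+5s+\log\overline\kappa.\tag{18}
$$

Both terms on the left are nonnegative. In particular, every epoch terminates.

Apply (18) at the end of epoch $S-1$, where $A\ge2^{S+1}/\Delta$. By Lemma 4,

$$
\|\widetilde{\mathbf z}^S-\mathbf z^*\|_M^2\le2^{1-S}\Delta\,(2+5S+\log\overline\kappa),\qquad T\le2^{25}N_1(2+5S+\log\overline\kappa).
$$

Lemma 1 now gives the stated error bound. An iteration evaluates $\nabla F_b$ at most $2N_b/N_1$ times, and the initialization and Step 1 add at most $S+2$ evaluations. Since $N_b\le2N_b^\star$, the stated counts follow. Finally, $S=\mathcal O(\log(\overline\kappa/\epsilon))$ suffices for $\epsilon$-optimality. ∎

### B. The lower bound

We need a hard minimization problem whose dimension is of the order of the square root of its condition number, at every accuracy. Bounds of this kind go back to [9]. Appendix C proves the form that we use.

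**Lemma 6.** *Let $k\ge1$ and $S\ge0$ be integers, and let $L>0$. For any deterministic rule that queries values and gradients on $\mathbb R^k$, there are two $L$-smooth and $L/(21k)^2$-strongly convex functions $f^\pm$ that give identical answers to its first $kS$ queries. Their minimizers satisfy*

$$
\|\mathbf u^\pm\|\le2\sqrt k,\qquad\|\mathbf u^+-\mathbf u^-\|=2\sqrt k\,50^{-S}.
$$

#### Proof of Theorem 2

By the symmetry between the blocks, take $b=1$. Set $k:=\lfloor(N_1^\star-1)/21\rfloor$, so that $k\ge N_1^\star/42$. By minimality in (3), at least $N_1^\star$ of the $\kappa_{1,j}$ exceed $(N_1^\star-1)^2\ge(21k)^2$. We can therefore choose $k$ orthonormal eigenvectors of $M_1$, forming the columns of a matrix $U$, with

$$
U^\top M_1U\preceq\frac{L_1}{(21k)^2}I.\tag{19}
$$

Given an $L_1$-smooth and $L_1/(21k)^2$-strongly convex function $f$ on $\mathbb R^k$, define

$$
G(\mathbf x):=f(U^\top\mathbf x)-\frac{\|\overline PUU^\top\mathbf x\|^2}{2L_2}+\frac{\mu_1}2\|\mathbf x-UU^\top\mathbf x\|^2,\qquad H(\mathbf y):=\frac{L_2}2\|\mathbf y\|^2.
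$$

By (19), $G$ is $\mu_1$-strongly convex and $L_1$-smooth. Take $g_1=nG$, $g_i=0$ for $i>1$, and $h_i=H$ for all $i$. Then Assumption 1 holds. Only evaluations of $g_1$ reveal anything about $f$, and each can be simulated by one query to $f$.

If $\mathbf u^*$ minimizes $f$, the saddle point is $\mathbf x^*=U\mathbf u^*$, $\mathbf y^*=\overline P\mathbf x^*/L_2$. Since $\mu_2\le L_2$, and $\overline P^\top\overline P/L_2\preceq L_1I$ on the range of $U$, we have

$$
\|\mathbf y^*\|_{M_2}^2\le2\|\overline P\mathbf x^*\|^2/L_2\le2\|\mathbf x^*\|_{M_1}^2.
$$

Suppose the method never evaluates $g_1$ more than $T$ times. Apply Lemma 6 with $L=L_1$ and $S=\lceil T/k\rceil$, adding dummy queries if necessary. The method returns the same point on the two resulting instances. Their saddle points $\mathbf z^\pm$ satisfy

$$
\|\mathbf z^\pm\|_M^2\le3\cdot\frac{L_1}{(21k)^2}\cdot4k\le L_1k,\qquad\|\mathbf z^+-\mathbf z^-\|_M\ge2\sqrt{L_1k/\overline\kappa}\;50^{-S}.
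$$

The output is $\epsilon$-optimal for both, so the triangle inequality gives $50^{-S}\le\epsilon\sqrt{\overline\kappa}$. Hence

$$
50^{T/k}\ge\frac1{50\,\epsilon\sqrt{\overline\kappa}}\ge\epsilon^{-1/2}.
$$

It follows that $T\ge\frac{k}{2\log50}\log\frac1\epsilon\ge\frac{N_1^\star}{330}\log\frac1\epsilon$. ∎

## V. Conclusion

Once the network has averaged the coupling matrices, the deterministic gradient complexity of Problem $\mathbf P$ is governed by two spectral indices. COG-GDA attains both at once, and no deterministic method can improve either by more than a constant factor in the range of Theorem 2. This paper leaves open whether the same counts can be reached with inexpensive local arithmetic, and whether randomization can lower them.

## Appendix

### A. Proof of Lemma 1

For any $\mathbf z,\mathbf z'$, put

$$
\mathbf e:=\mathbf z-\mathbf z',\qquad\mathbf r:=\mathcal F(\mathbf z)-\mathcal F(\mathbf z'),\qquad\mathbf p:=\mathbf r-B\mathbf e.
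$$

Thus $\mathbf p$ is the difference of the gradients. Let $Y:=\langle\mathbf p,\mathbf e\rangle=\langle\mathbf r,\mathbf e\rangle$. Strong convexity and cocoercivity give $\sum_b\mu_b\|\mathbf e_b\|^2\le Y$ and $\|\mathbf p\|_\circ^2\le Y$. Therefore

$$
\|\mathbf e\|_M^2=\sum_b\mu_b\|\mathbf e_b\|^2+\|B\mathbf e\|_\circ^2\le3Y+2\|\mathbf r\|_\circ^2.
$$

Since $L_bI\preceq\overline\kappa M_b$, we also have $Y\le\sqrt{\overline\kappa}\,\|\mathbf r\|_\circ\|\mathbf e\|_M$. Solving the resulting quadratic inequality yields

$$
\|\mathbf e\|_M\le4\sqrt{\overline\kappa}\,\|\mathbf r\|_\circ,\qquad Y\le4\overline\kappa\|\mathbf r\|_\circ^2.
$$

The first bound shows that the continuous map $\mathcal F$ is injective and has closed range. Its range is open by invariance of domain, so $\mathcal F$ has exactly one zero $\mathbf z^*$.

Now take $\mathbf z=\mathbf z^0$ and $\mathbf z'=\mathbf z^*$. Convexity gives $\phi(\mathbf z^0)\le Y\le\Delta$. Finally,

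$$
\|\mathbf r\|_\circ\le\|\mathbf p\|_\circ+\|B\mathbf e\|_\circ\le(\sqrt{\overline\kappa}+1)\|\mathbf e\|_M\le2\sqrt{\overline\kappa}\,\|\mathbf e\|_M,
$$

which gives the upper bound on $\Delta$. ∎

### B. Proof of Lemma 2

We use two published facts. First, marginals of log-concave functions are log-concave [20]. Second, a log-concave real random variable $X$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr(|X|>t)\le e^{1-t}$ for $t\ge0$ [21, Lemmas 5.5 and 5.7].

The tail bound gives, for $0\le a\le\frac14$,

$$
\mathbb Ee^{-aX}\le1+\int_0^\infty a(e^{at}-1)e^{1-t}\,dt=1+\frac{ea^2}{1-a}\le1+4a^2.\tag{20}
$$

The density bound gives $\mathbb E[X]_+=\frac12\mathbb E|X|\ge\frac18$. Hence, for $0\le a\le\frac18$,

$$
\mathbb Ee^{-a[X]_+}\le1-\frac a8+\frac{a^2}2\le1-\frac a{16}.\tag{21}
$$

Write $\tau=\tau_b$ and $\chi(f):=\psi(V+f)-\psi(V)$ for Lipschitz functions $f$. The functional $\chi$ is convex and nonincreasing, and $\chi(0)=0$. The map $\mathbf v(\mathbf u)$ is continuous and bounded, because $Q$ is block diagonal and $V-Q$ is Lipschitz. So all the expectations below exist.

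*The $\mathbf u$-directions.* If $f$ depends only on $\mathbf u$, then $\chi(f)=\log\mathbb Ee^{-f(\mathbf u)}$. For $\mathbf a$ in the $\mathbf u$-subspace, $\ell_{\mathbf a}$ is a centered log-concave variable with variance $\|\mathbf a\|_C^2$. By (20) and (21),

$$
\chi(\ell_{\mathbf a})\le4\|\mathbf a\|_C^2\ \text{ if }\|\mathbf a\|_C\le\tfrac14,\qquad\chi([\ell_{\mathbf a}]_+)\le-\tfrac1{16}\|\mathbf a\|_C\ \text{ if }\|\mathbf a\|_C\le\tfrac18.\tag{22}
$$

*The $\mathbf v$-directions.* Let $\mathbf a$ lie in the $\mathbf v$-subspace, so that $\|\mathbf a\|_C=\tau\|\mathbf a\|$. By (10), the function

$$
V+t\ell_{\mathbf a}+\frac{t^2}2\|\mathbf a\|_C^2=\Big(V-\frac{\|\mathbf v\|^2}{2\tau^2}\Big)+\frac{\|\mathbf v+t\tau^2\mathbf a\|^2}{2\tau^2}-t\langle\mathbf a,\mathbf c\rangle
$$

is jointly convex in $(\mathbf u,\mathbf v,t)$. Minimizing over $\mathbf v$ and applying [20] shows that $\zeta(t):=\chi(t\ell_{\mathbf a})-\frac{t^2}2\|\mathbf a\|_C^2$ is concave.

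Choosing $\mathbf v=\mathbf v(\mathbf u)$ in the minimum and using Jensen's inequality gives

$$
\chi(t\ell_{\mathbf a})\ge-t\,\mathbb E\,\ell_{\mathbf a}(\mathbf u,\mathbf v(\mathbf u))=0.
$$

Thus $\zeta(0)=0$ and $\zeta(t)\ge-\frac{t^2}2\|\mathbf a\|_C^2$ for all real $t$. Every supergradient of $\zeta$ at $0$ must then vanish, so $\zeta\le0$. In particular,

$$
\chi(\ell_{\mathbf a})\le\tfrac12\|\mathbf a\|_C^2.\tag{23}
$$

If $\|\mathbf a\|_C=1$, it follows that $e^{\chi(-|\ell_{\mathbf a}|)}\le e^{\chi(\ell_{\mathbf a})}+e^{\chi(-\ell_{\mathbf a})}\le2\sqrt e\le e^{1.2}$. By convexity of $\chi$,

$$
\chi(-|\ell_{\mathbf a}|)\le1.2\,\|\mathbf a\|_C\quad\text{whenever }\|\mathbf a\|_C\le1.\tag{24}
$$

*General directions.* Split $\mathbf r=\mathbf r_u+\mathbf r_v$ along the two subspaces. If $\|\mathbf r\|_C\le\frac18$, then (22) and (23) give

$$
\chi(\ell_{\mathbf r})\le\tfrac12\chi(\ell_{2\mathbf r_u})+\tfrac12\chi(\ell_{2\mathbf r_v})\le8\|\mathbf r_u\|_C^2+\|\mathbf r_v\|_C^2\le8\|\mathbf r\|_C^2.
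$$

Split $\mathbf d$ in the same way, and note that $[\ell_{\mathbf d}]_+\ge[\ell_{\mathbf d_u}]_+-|\ell_{\mathbf d_v}|$. If $\|\mathbf d\|_C\le\frac1{16}$, then (22) and (24) give

$$
\chi([\ell_{\mathbf d}]_+)\le\tfrac12\chi([\ell_{2\mathbf d_u}]_+)+\tfrac12\chi(-|\ell_{2\mathbf d_v}|)\le-\tfrac1{16}\|\mathbf d_u\|_C+1.2\,\|\mathbf d_v\|_C.
$$

The second claim follows from $\|\mathbf d_u\|_C\ge\|\mathbf d\|_C-\|\mathbf d_v\|_C$ and $\|\mathbf d_v\|_C\le\tau\|\mathbf d\|$. ∎

### C. Proof of Lemma 6

By scaling, take $L=8k$. Set $\theta:=1/50$, $\nu:=\theta/k$, and $r_s:=\theta^s$.

We build a function $\varphi$ as a growing maximum of $\nu$-strongly convex *pieces*. Queries are answered with its Moreau envelope

$$
f(\mathbf w):=\min_{\mathbf u}\big\{\varphi(\mathbf u)+4k\|\mathbf u-\mathbf w\|^2\big\}.\tag{25}
$$

The envelope is $L$-smooth, is strongly convex with constant $L/(1+400k^2)\ge L/(21k)^2$, and has the same minimizer as $\varphi$.

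Call the minimizer $\mathbf p$ in (25) the *anchor* of the query $\mathbf w$; the gradient returned is $8k(\mathbf w-\mathbf p)$. A new piece is *safe* if it does not exceed $\varphi$ at any existing anchor. Adding a safe piece changes no earlier anchor or answer.

We divide the queries into cycles of length $k$. Cycle $s$ has a center $\mathbf m_s$ and a level $b_s$, with $\mathbf m_0=\mathbf0$ and $b_0=0$. Define

$$
Q_s(\mathbf u):=\frac\nu2\|\mathbf u-\mathbf m_s\|^2+b_s,\qquad t_s(\mathbf u):=\frac{\|\mathbf u-\mathbf m_s\|_\infty}{r_s},\qquad R_s:=Q_s+2r_s^2t_s.
$$

At the start of cycle $s$ we maintain two properties:

- (a) $R_s\le\varphi$ at every existing anchor.
- (b) $\varphi\le Q_s-r_s^2$ wherever $t_s\le2$.

Both hold initially with $\varphi:=R_0-5$.

*Answering a cycle.* First add the piece $R_s-5r_s^2$. It is safe by (a), and it preserves (b). Put $\delta:=r_s^2/(4k)$. For query number $i=0,\dots,k-1$ of the cycle, the *candidates* are

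$$
q(\mathbf u)=Q_s(\mathbf u)+\varepsilon r_s(\mathbf u-\mathbf m_s)_j-i\delta,
$$

where $\varepsilon=\pm1$ and $j$ is a coordinate not yet used in this cycle. Choose a candidate $q$ that maximizes the envelope of $\max\{\varphi,q\}$ at the query $\mathbf w$. Let $Y$ be that envelope value and $\mathbf p$ its anchor. We claim that every candidate $q'$ satisfies

$$
q'(\mathbf p)\le\max\{\varphi(\mathbf p),q(\mathbf p)\}+\delta.\tag{26}
$$

By the optimality condition for a maximum of convex functions, there is $\eta\in[0,1]$ such that $\mathbf p$ minimizes

$$
Z:=(1-\eta)\varphi+\eta q+4k\|\cdot-\mathbf w\|^2,
$$

with $Z(\mathbf p)=Y$. The function $Z$ is $8k$-strongly convex, and $q'-q$ is affine with gradient norm at most $2r_s$. The envelope value $Y'$ for $q'$ therefore satisfies

$$
Y\ge Y'\ge\min\{Z+\eta(q'-q)\}\ge Y+\eta(q'-q)(\mathbf p)-\eta^2\delta.
$$

If $\eta>0$, this proves (26). If $\eta=0$, the anchor $\mathbf p'$ for $q'$ satisfies $Z(\mathbf p')\le Y'\le Y$. Then $\mathbf p'=\mathbf p$ and $q'(\mathbf p)\le\varphi(\mathbf p)$, so (26) holds again.

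Add $q$ to $\varphi$, record its sign as $\varepsilon_j$, and answer the query. The piece is safe for the anchors of earlier cycles, because $q\le R_s$. It is safe for earlier anchors of this cycle by (26), because it is a candidate of each earlier step lowered by at least $\delta$.

Averaging (26) over the two signs shows that the new anchor has $\varphi(\mathbf p)\ge Q_s(\mathbf p)-r_s^2/4$. Together with (a) and the first piece of the cycle, this shows that every anchor satisfies

$$
\varphi\ge Q_s+r_s^2\max\{-\tfrac14,\ 2t_s-5\}.\tag{27}
$$

*Starting the next cycle.* Set $\mathbf m_{s+1}:=\mathbf m_s-r_s(\varepsilon_1,\dots,\varepsilon_k)$ and $b_{s+1}:=b_s-r_s^2/2$. Expanding the squares gives

$$
\big|Q_{s+1}-Q_s+\tfrac12r_s^2\big|\le\theta r_s^2\big(t_s+\tfrac12\big).\tag{28}
$$

Since $r_{s+1}^2t_{s+1}\le\theta r_s^2(t_s+1)$, we obtain

$$
R_{s+1}\le Q_s+r_s^2\big(3\theta(t_s+1)-\tfrac12\big).
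$$

The last bracket is at most $-\frac14$ when $t_s\le3$, and at most $2t_s-5$ when $t_s\ge3$. By (27), property (a) holds for $s+1$.

If $t_{s+1}(\mathbf u)\le2$, then $t_s(\mathbf u)\le1+2\theta$ and $\varepsilon_j(\mathbf u-\mathbf m_s)_j\le-(1-2\theta)r_s$ for every $j$. By (b) and (28), at such a point

$$
\varphi\le Q_s-(1-2\theta)r_s^2\le Q_{s+1}-\big(\tfrac12-4\theta\big)r_s^2\le Q_{s+1}-r_{s+1}^2.
$$

This is property (b) for $s+1$.

*The two functions.* After $S$ cycles, define

$$
Q^\pm(\mathbf u):=Q_S(\mathbf u)\mp\nu r_S\langle\mathbf1,\mathbf u-\mathbf m_S\rangle.
$$

Both pieces are at most $R_S$, so each is safe by (a). The minimizer of $Q^\pm$ is $\mathbf u^\pm:=\mathbf m_S\pm r_S\mathbf1$. By (b),

$$
Q^\pm(\mathbf u^\pm)=Q_S(\mathbf u^\pm)-\theta r_S^2\ge\varphi(\mathbf u^\pm).
$$

Hence $\mathbf u^\pm$ minimizes $\max\{\varphi,Q^\pm\}$ and its envelope $f^\pm$. Both envelopes agree with all the answers given. Finally, $\|\mathbf u^\pm\|_\infty\le\sum_{s\ge0}\theta^s<2$ and $\|\mathbf u^+-\mathbf u^-\|=2\sqrt k\,\theta^S$. ∎
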